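# A Regret-Optimal Distributed Opportunistic Routing Scheme for Wireless Ad-hoc Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bhorkar, Naghshvar, Javidi, and Rao proved that distributed opportunistic routing can attain the optimal long-run reward per packet without knowing the channel statistics. This paper determines how fast that reward can be approached. For $d$ transmitting nodes and delivery reward $R$, a distributed scheme is given whose regret over $M$ packets is $O(R\sqrt{dM})$ plus a term logarithmic in $M$, provided that relay queues are bounded and the source knows $d$ within a constant factor. The leading term has no logarithmic factor and does not depend on degrees, route lengths, or transmission costs. It matches a lower bound that also holds for centralized policies.**

**The same scheme has logarithmic regret on every fixed network. On a generic network, its regret is bounded whenever that of any consistent policy is.**

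***Index Terms*—Opportunistic routing, minimax regret, distributed learning, wireless ad-hoc networks.**

## I. Introduction

Opportunistic routing postpones the choice of a relay until it is known which nodes have received a packet. With known reception probabilities, the best choice follows an index rule [2]. Otherwise the indices must be learned from the traffic. The authors of [1] proposed a distributed scheme for this task, d-AdaptOR. Their main theorem states that its average reward per packet converges to the optimum. The theorem gives no rate, and they leave the optimization of regret as an open problem.

Logarithmic regret was subsequently obtained in [3] and, with both centralized and distributed policies, in [4]. The Thompson sampling scheme TSOR [5] has a bound of order $d^3 4^{\Delta}\log M$, as reported in [6], where $\Delta$ is the largest neighborhood size. The authors of [6] reduce the size dependence to $d^2 2^{\Delta}$, with growth slightly faster than logarithmic in time.

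In this paper we propose a scheme, d-ReserveOR, which works under the two assumptions of [1] and uses the same three-way handshake. Links may be correlated, routes may contain cycles, and many packets may be in transit. With bounded relay queues, it has the following properties.

- Its worst-case regret has leading term $O(R\sqrt{dM})$, which is optimal up to an absolute constant. If nothing is known about $d$, the bound grows by a factor $\sqrt{\ln(ed)}$.
- Its regret is logarithmic in $M$, with a coefficient nearly linear in the number of links. The gap-dependent part of this coefficient is optimal in the worst case.
- On a generic network, its regret is bounded unless logarithmic regret is unavoidable. An explicit condition separates the two cases.

General reinforcement learning bounds do not yield these results. Stochastic shortest path bounds such as [7] grow with the number of states, which here is exponential in $\Delta$. Learning with lookahead [8] avoids such growth, but its bounds carry horizon and logarithmic factors. The closest result is [9], which removes the logarithmic factors from the leading minimax term for finite-horizon problems with a known number of episodes. All these methods are centralized and handle one episode at a time.

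Several of our tools are borrowed. The scores are optimistic reservation values [10], [11], with a discount modeled on the MOSS bonus [12]. Imperfect optimism is analyzed in [9] and [13], and [9] weights it by occupancies, as we do. Bounding the variance of value errors by the regret is familiar from [7], and starting the analysis at the first suboptimal decision from [14]. We also use localization [15] and standard lower-bound methods [16], [17]. Bounded regret due to freely available information appears in [18], [19]. What makes a distributed analysis possible here is a lower envelope for the scores that holds for every message timing (Lemma 2), combined with a potential that absorbs outdated messages and queueing (Lemma 3).

Section II describes the model, and Section III the scheme. Section IV states the results and proves the main theorem. Section V concludes, and the Appendix contains the remaining proofs.

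Throughout, $C$ denotes an absolute constant that may change from line to line. We write $x^+=\max\{x,0\}$, and a maximum over the empty set is $0$.

## II. System Model

The network is $\Theta=\{o,1,\dots,d\}$, with source $o$ and destination $d$. The set $\Theta^-=\Theta\setminus\{d\}$ therefore has $d$ elements. A delivery earns $R$, and a transmission by $i\in\Theta^-$ costs $c_i\in(0,R]$. (A node with a higher cost is useless and can be deleted.) Node $i$ knows $c_i$ and $R$.

Packets $m=1,2,\dots$ are served in steps $t=1,2,\dots$. At each step a scheduler either admits the next packet at $o$ or selects a packet already in the network. The node $i$ holding that packet drops it or transmits it. A transmission is received by a random set $S\ni i$. If $d\in S$, the packet is delivered. Otherwise it is handed to some $a\in S$, where $a=i$ is allowed.

The scheduler may use the past and its own randomness, such as arrival times. It must keep returning to each admitted packet until that packet is delivered or dropped. Let $Q$ be the largest number of admitted packets, among the first $M$, that one node ever holds at once, and let $q=\mathbf EQ$. Packets awaiting admission are not counted. We call the traffic *bounded* if the network never contains more than a fixed number $W$ of admitted packets, so that $Q\le W$. We call it *sequential* if $W=1$.

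Let $y_m$ be the delivery reward of packet $m$ minus all its transmission costs.

**Problem (P)** Without knowing the topology, the reception probabilities, or $M$, route so as to maximize $\mathbf E\sum_{m\le M}y_m$.

**Remark** In [1] a drop is announced by the last transmitter. Leaving it to the next holder does not change the optimal reward, because handing over is free.

## III. Distributed Algorithm

### A. Overview of d-ReserveOR

Each node computes a score at which the average gain from reaching a better-scored neighbor just covers its transmission cost. The cost is discounted while the node has little data. This discount is the only exploration mechanism.

The source uses an integer $d_0$ with $1\le d_0\le d$. The choice $d_0=1$ requires no knowledge of the network. Packet $m$ carries a *class*
$$k(m)=\min\{k\ge0:\ m\le d_02^k\}.$$
The discount for class $k$ is $\beta_k(s)=1$ for $s<1$, and
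$$\beta_k(s)=\min\Big\{1,\sqrt{6(k-r)^+2^{-r}}\Big\},\qquad r=\lfloor\log_2s\rfloor,\quad s\ge1 .$$
It is nondecreasing in $k$.

### B. Detailed description of d-ReserveOR

Node $i$ stores the number $N(i,S)$ of its transmissions received by exactly $S$. For each class $k$ it stores its own score $\Lambda_i^k$ and the last score $\Lambda^k(i,j)$ heard from each neighbor $j\neq i$.

0) **Initialization:** Set $N(i,S)=0$, $\Lambda_i^k=R-c_i$, and $\Lambda^k(i,j)=R$. Entries are created when first needed. The destination always has score $R$.

A class-$k$ packet is served at node $i$ as follows.

1) **Adaptive Computation Stage:** Let $n=\sum_SN(i,S)$. For each $l\in\{k,k+1\}$, find the largest $z\in[0,R]$ such that
$$\sum_SN(i,S)\max_{j\in S\setminus\{i\}}\big(\Lambda^l(i,j)-z\big)^+\ \ge\ nc_i\big(1-\beta_l(nc_i/R)\big),\tag{1}$$
taking $z=0$ if there is none. Set $\Lambda_i^l\leftarrow\min\{\Lambda_i^l,z\}$.

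2) **Transmission Stage:** Drop the packet if $\Lambda_i^k=0$, which ends the step. Otherwise transmit it.

3) **Reception and Acknowledgment Stage:** Every receiver $j\in S\setminus\{i\}$ returns $\Lambda_j^k$ and $\Lambda_j^{k+1}$. Node $i$ stores them as $\Lambda^k(i,j)$ and $\Lambda^{k+1}(i,j)$, and increments $N(i,S)$.

4) **Relay Stage:** Node $i$ announces a node $a\in\arg\max_{j\in S}\Lambda_j^k$. In particular, $a=d$ if $d\in S$.

Scores never increase, so a stored score is always at least the current one. The proofs allow Stage 1 to be run at additional times between steps. They therefore cover slots in which several nodes transmit: run Stage 1 at all these nodes, and then list their steps in any order.

### C. Computational issues

*1) Complexity:* A node stores counts only for the sets it has observed, and one number per neighbor and class. The left side of (1) is piecewise linear in $z$, and one pass over the stored sets determines it. This is more computation per step than d-AdaptOR requires.

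*2) Control Overhead:* The control packets are those of d-AdaptOR, with two scores per acknowledgment instead of one. The class-$(k+1)$ operations are needed only for Theorem 3(a).

## IV. Optimality of d-ReserveOR

We keep the two assumptions of [1].

**Assumption 1.** *The sets $S_{i,1},S_{i,2},\dots$ receiving the successive transmissions of node $i$ are i.i.d. with law $P(\cdot|i)$. These sequences are independent of each other and of the scheduler's randomness.*

**Assumption 2.** *The handshake is error-free.*

Let $\mathcal N(i)$ be the union of the sets $S$ with $P(S|i)>0$, and put
$$\Delta_i=|\mathcal N(i)|,\qquad \ell_i=\Delta_i\ln(e\Delta_i),\qquad \ell=\sum_{i\in\Theta^-}\ell_i .$$
For a function $f$ of $S$, let $P_if$ be its mean under $P(\cdot|i)$, and let $\hat P_{i,n}f$ be its average over $S_{i,1},\dots,S_{i,n}$.

**Fact 1** ([2, Theorem 2.1]; [1, Facts 1 and 2]). When $P$ is known, the largest expected net reward $V^*(i)$ of a packet held by $i$ is the unique solution of
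$$V^*(d)=R,\qquad V^*(i)=\Big(P_i\max_{j\in S}V^*(j)-c_i\Big)^+ .$$

The *regret* is
$$Re(M)=MV^*(o)-\mathbf E\sum_{m\le M}y_m .$$
For a transmitter $i$ and a vector $v$, let $X_v(S)=\max_{j\in S}v_j-v_i$, and let $X^*=X_{V^*}$. By Fact 1, $\kappa_i=c_i-P_iX^*$ is nonnegative, and it vanishes if $V^*(i)>0$. The *loss* of a step at node $i$ is
$$G_t=\begin{cases}V^*(i)&\text{for a drop,}\\ \kappa_i+\gamma_t&\text{for a transmission,}\end{cases}\qquad \gamma_t=\max_{j\in S}V^*(j)-V^*(a).$$
The *gap* $g$ is the minimum of $R$ and all positive values that a loss can take. The scheme does not know $g$.

**Theorem 1.** *Under Assumptions 1 and 2, for every network, scheduler, and $M\ge1$, d-ReserveOR satisfies both*

*(a)*
$$Re(M)\le CR\left[\sqrt{dM\ln\frac{ed}{d_0}}+(\ell+dq)\ln\Big(e+\frac M{d_0}\Big)\right],$$

*(b)*
$$Re(M)\le CR\left[\Big(\frac{dR}g+\ell+dq\Big)\ln\Big(e+\frac M{d_0}\Big)+\ell\ln\frac{eR}g+\frac{d_0\sqrt d\,R}g\right].$$

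Thus, with bounded traffic, the expected average reward is within $O(\ln M/M)$ of the optimum. The guarantee of [1, Theorem 1] follows, together with an almost sure version.

**Corollary 1.** *With bounded traffic, the average net reward of the packets terminated by time $N$ converges to $V^*(o)$ almost surely and in $L^1$.*

A policy is *consistent* if $Re(M)=o(M^\alpha)$ for all $\alpha>0$ under every broadcast model. The next theorem shows that the terms $R\sqrt{dM}$ and $(dR^2/g)\ln M$ cannot be improved, even by a centralized policy.

**Theorem 2.** *Let $d\ge3$, let all costs equal $c\le R/(4\log_2d)$, and let the traffic be sequential. Among networks with independent links and all $\Delta_i\le3$, the following hold.*

*(a) For every policy and $M\ge d$, some network has $Re(M)\ge R\sqrt{dM}/136$.*

*(b) For every $0<g\le\min\{c,R/10\}$, there is a network with gap $g$ on which every consistent policy has $\liminf_M Re(M)/\ln M\ge dR^2/(800g)$.*

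Taking $d_0=d$, we see that the minimax regret for sequential traffic is $\Theta(R\sqrt{dM})$ for all $M\ge d\ge3$, under any fixed bound $\Delta\ge3$ on neighborhood sizes. Without such a bound, the same holds with absolute constants once the first term of Theorem 1(a) dominates.

For the last result, call a network *generic* if $V^*(o)>0$, the positive values $V^*(i)$ are distinct, and $V^*(i)\ne R-c_j$ for distinct $i,j\in\Theta^-$. The optimal policy $\pi^*$ from $o$ is then unique. A node is *active* if it transmits with positive probability under $\pi^*$. An inactive node $j\in\Theta^-$ is a *contender* if there are an active $i$ and a set $S\ni j$ with
$$P(S|i)>0,\qquad R-c_j>\max_{l\in S}V^*(l).$$
In words, a contender would be worth using if it had a perfect link to the destination.

**Theorem 3.** *Consider a generic network.*

*(a) If there is no contender and the traffic is bounded, then d-ReserveOR has $\sup_MRe(M)<\infty$.*

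*(b) If there is a contender and the traffic is sequential, then every consistent policy has $\liminf_MRe(M)/\ln M>0$.*

We prove Theorem 1 in two parts. We first show that scores are rarely much too low. We then bound the future losses of a packet by its present score error. **In all proofs we rescale so that $R=1$.**

### A. A lower envelope for the scores

**Lemma 1.** *Under any policy, $Re(M)=\mathbf E\sum_tG_t$, where the sum is over the steps of the first $M$ packets.*

*Proof:* See Appendix A. ∎

**Lemma 2.** *For each class $k$ there are random variables $L_j^k$, $j\in\Theta$, with $L_d^k=1$, such that $\Lambda_j^k\ge L_j^k$ at all times and*
$$\mathbf E\big(V^*(j)-L_j^k-x\big)^+\le C4^{-k}x^{-3}\qquad\text{for all }x>0 .$$

*Proof:* See Appendix B. The bound does not depend on the size of the network. ∎

### B. Proof of optimality

Let $\mathcal F_t$ be the history up to the moment in step $t$ at which the holder has chosen between dropping and transmitting, but has not yet acted. Write $\mathbf E_t=\mathbf E[\,\cdot\,|\mathcal F_t]$.

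A *marking rule* marks some of the first $M$ packets, using only the past. A packet is marked either at the moment just described in one of its steps, or at the end of one of its steps that it survives. Let $\mathcal T$ consist of the steps of marked packets that end after the marking, so that $\{t\in\mathcal T\}\in\mathcal F_t$. Let $\mu$ be the number of marked packets and $K$ their largest class, with $K=0$ if $\mu=0$.

The *error* of a class-$k$ packet held by $i$ is $D=\Lambda_i^k-V^*(i)$. Let $D^m$ be the error of packet $m$ when it is marked.

**Lemma 3.** *Under d-ReserveOR, $Re(M)<\infty$. For every marking rule and every $\theta\in(0,1/36]$,*
$$\mathbf E\sum_{t\in\mathcal T}G_t\le-8\,\mathbf E\sum_{m\text{ marked}}D^m+36\theta\,\mathbf E\mu+C\,\mathbf E\Gamma(\theta),$$
*where*
$$\Gamma(\theta)=\frac d\theta\ln(e+2^K\theta^2)+\ell\ln\frac e\theta+(\ell+dQ)(K+1).$$

*Proof:* See Appendix C. ∎

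We will use $2^{-k(m)}\le d_0/m$ and $2^K\le1+2M/d_0$.

*Proof of Theorem 1(a):* Mark every packet in its first step, before the source acts. Then $-D^m\le V^*(o)-L_o^{k(m)}$. Lemma 2 with $x=\sqrt{d_0/m}$ gives $\mathbf E[-D^m]\le C\sqrt{d_0/m}$. By Lemmas 1 and 3,
$$Re(M)\le C\big[\sqrt{d_0M}+\theta M+\mathbf E\Gamma(\theta)\big].$$
Put $A=\ln(ed/d_0)$ and $\theta=\min\{1/36,\sqrt{dA/M}\}$. The first two terms in the bracket are each at most $\sqrt{dAM}$.

If $\theta<1/36$, then $2^K\theta^2\le1+2dA/d_0$, so the first term of $\Gamma$ is at most $CdA/\theta=C\sqrt{dAM}$. If $\theta=1/36$, that term is at most $C\ell\ln(e+M/d_0)$, since $d\le\ell$. Finally, both $\ln(e/\theta)$ and $K+1$ are at most $C\ln(e+M/d_0)$. ∎

*Proof of Theorem 1(b):* Call a packet *faulty* if one of its steps has positive loss, and consider the first such step $t$.

- If that step is a drop, or has $\kappa_i>0$, mark the packet before the holder acts and put $\gamma^m=0$.
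- Otherwise mark it at the end of the step and put $\gamma^m=\gamma_t$.

By Lemma 1,
$$Re(M)=\mathbf E\sum_{t\in\mathcal T}G_t+\mathbf E\sum_{m\text{ marked}}\gamma^m,\qquad \mathbf E\mu\le Re(M)/g .$$
Let $\rho_m=\max_j\big(V^*(j)-L_j^{k(m)}\big)$. We claim that $D^m\ge\gamma^m-\rho_m$. This is immediate in the first case. In the second case, let $j$ maximize $V^*$ over $S$. Then, with $k=k(m)$,
$$D^m=\Lambda_a^k-V^*(a)\ge\Lambda_j^k-V^*(a)\ge\gamma_t-\rho_m .$$
Lemma 3 and $\rho_m\le\theta+(\rho_m-\theta)^+$ now give
$$Re(M)\le44\theta\,\frac{Re(M)}g+8\sum_m\mathbf E(\rho_m-\theta)^++C\,\mathbf E\Gamma(\theta).$$
Let $x_m=(d_0\sqrt d/m)^{1/2}$. Summing Lemma 2 over $j$ gives $\mathbf E(\rho_m-x)^+\le Cx_m^4x^{-3}$. Using this with $x=x_m$ and with $x=\theta$, we get
$$\mathbf E(\rho_m-\theta)^+\le C\min\{x_m,\ x_m^4\theta^{-3}\}.$$
Splitting at $m=d_0\sqrt d/\theta^2$ shows that the sum over $m$ is at most $Cd_0\sqrt d/\theta$. Take $\theta=g/88$. Since $Re(M)$ is finite, we may rearrange to obtain
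$$Re(M)\le C\big[d_0\sqrt d/g+\mathbf E\Gamma(g/88)\big].\tag{2}$$
Here $K$ is the largest class of a faulty packet among the first $M$. The bound $2^K\le1+2M/d_0$ completes the proof. ∎

## V. Conclusions

Under the assumptions of [1], the limiting optimality of adaptive opportunistic routing can be strengthened to finite-time bounds with optimal leading order. In the worst case, restricting communication to the handshake costs only a constant factor in that order. On generic networks, the presence of a contender decides whether regret must grow at all.

We do not know whether the additive term in Theorem 1(a), or the factor $\sqrt{\ln(ed/d_0)}$ for unknown network size, is necessary. It also remains open whether these guarantees can be achieved with the per-step computation of d-AdaptOR.

## Appendix

### A. Proof of Lemma 1

Give a packet the value $V^*(i)$ while it is held by $i$, the value $1$ after delivery, and the value $0$ after a drop. Let $c(t)$ be the cost paid in step $t$. Put $Z_t=X^*(S)-P_iX^*$ for a transmission and $Z_t=0$ for a drop. The definitions give
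$$(\text{change of value in step }t)-c(t)=Z_t-G_t .\tag{3}$$
Since $0\le X^*\le1$ and $P_iX^*\le c_i$, we have $\mathbf E_tZ_t=0$ and $\mathbf E_tZ_t^2\le c(t)$.

The value of a packet rises by at most $1$ between any two times. Summing (3) therefore gives, for any policy, marking rule, and finite $\tau$,
$$\mathbf E\sum_{t\in\mathcal T,\,t\le\tau}c(t)\le\mathbf E\mu+\mathbf E\sum_{t\in\mathcal T,\,t\le\tau}G_t .\tag{4}$$
By monotone convergence, this also holds for $\tau=\infty$.

Now mark all $M$ packets at the start. If their expected cost is infinite, (4) shows that both sides of the claimed identity are infinite. Otherwise their expected number of steps is finite, because $\min_ic_i>0$. We may then sum (3) over all their steps and take expectations. ∎

### B. Proof of Lemma 2

We fix $k$ and omit it from the notation.

*Construction.* Put $L_d=1$, and $L_i=0$ if $V^*(i)=0$. Treat the remaining nodes in decreasing order of $V^*$. For such a node $i$, let
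$$Y(S)=\max\{L_j:\ j\in S,\ V^*(j)>V^*(i)\}.$$
Let $z_n$ be the largest $z\in[0,1]$ satisfying
$$\sum_{l\le n}\big(Y(S_{i,l})-z\big)^+\ge nc_i\big(1-\beta(nc_i)\big),\tag{5}$$
with $z_n=0$ if there is none. Set $L_i=\min\{1-c_i,\inf_nz_n\}$. The function $Y$ depends only on the samples of nodes with strictly larger $V^*$. It is therefore independent of the samples of $i$.

Initially, the score of every node $j$ and all its stored copies are at least $L_j$. While this holds, the left side of (1) dominates that of (5), so Stage 1 finds $z\ge z_n\ge L_i$. Copying scores also preserves the property. By induction, it holds at all times.

*Error at one node.* For the nodes just treated, let
$$\phi(z)=P_i(Y-z)^+,\qquad u_i=\big(\phi(L_i)/c_i-1\big)^+ .$$
Condition on $Y$ and fix $u>0$. The function $\phi$ is continuous and nonincreasing, and $\phi(1-c_i)\le c_i$. Hence either $u_i>u$ is impossible, or there is $z^\circ\in(0,1-c_i)$ with $\phi(z^\circ)=(1+u)c_i$.

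In the latter case, $u_i>u$ implies $L_i<z^\circ$, so $z^\circ$ violates (5) for some $n$. The variables $x_l=(Y(S_{i,l})-z^\circ)^+$ are i.i.d. in $[0,1]$ with mean $(1+u)c_i$. With $s=nc_i$, the violation reads
$$\sum_{l\le n}x_l<s(1-\beta(s)).$$
This forces $\beta(s)<1$. Thus $s\in[2^r,2^{r+1})$ for some $r\ge0$ for which $\beta_*=\sqrt{6(k-r)^+2^{-r}}$ is less than $1$, and $\beta(s)=\beta_*$.

Fix such an $r$ and let $\lambda=(\beta_*+u)/(1+u)$. For $x\in[0,1]$ we have $e^{-\lambda x}\le1-(\lambda-\lambda^2/2)x$. Therefore
$$\exp\Big\{(\lambda-\lambda^2/2)(1+u)nc_i-\lambda\sum_{l\le n}x_l\Big\}$$
is a nonnegative supermartingale starting at $1$. At a violation with $s\in[2^r,2^{r+1})$, its exponent exceeds
$$\frac{s(\beta_*+u)^2}{2(1+u)}\ge\frac{2^r(\beta_*^2+h)}4,\qquad h=\min\{u,u^2\}.$$
(For $u>1$, use $2(1+u)\le4u$ and $\beta_*\le1$.) Ville's inequality and $e^{-3/2}<1/4$ give
$$\Pr(u_i>u)\le\sum_{r\ge0}4^{r-k}e^{-2^rh/4}\le C4^{-k}h^{-2}.$$
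Integrating over $u$, we obtain
$$\mathbf E(u_i-x)^+\le C4^{-k}x^{-3},\qquad0<x\le1 .\tag{6}$$

*Propagation.* The lemma is trivial if $x>1$, if $j=d$, or if $V^*(j)=0$. Otherwise fix all the $L_i$ and run an independent Markov chain from $j$. At $i$, the chain draws $S\sim P(\cdot|i)$ and moves to a maximizer of $V^*$ over $S$, staying at $i$ if $i$ is a maximizer.

At every visited $i\ne d$ we have $P_iX^*=c_i>0$, so the chain reaches $d$ in finite expected time. Let $w_i$ be $c_i$ times the expected number of visits to $i$. These weights are deterministic. In a move from $i$, the mean increase of $V^*$ is $c_i$, and that of $L$ is at most $\phi(L_i)\le(1+u_i)c_i$. Hence
$$1-V^*(j)=\sum_iw_i,\qquad1-L_j\le\sum_iw_i(1+u_i).$$
It follows that $\sum_iw_i\le1$ and $(V^*(j)-L_j-x)^+\le\sum_iw_i(u_i-x)^+$. Now apply (6). ∎

### C. Proof of Lemma 3

We first control the estimation error uniformly over score vectors. The following is Bousquet's inequality [20, Theorem 2.3], applied to $(f-Pf)/2$ and simplified.

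**Fact 2.** Let a class of functions on a finite probability space contain $0$ and satisfy $|f|\le1$ and $Pf^2\le\sigma^2$. For $n$ i.i.d. samples, let $Z=\sup_f(\hat P_n-P)f$. With probability at least $1-e^{-x}$,
$$Z\le2\mathbf EZ+\sigma\sqrt{2x/n}+3x/n .$$

**Lemma 4.** *Let $f_v=X_v-X^*$ and, for $n\ge1$,*
$$\xi_{i,n}=n\sup_{v\in[0,1]^{\mathcal N(i)}}\Big[(\hat P_{i,n}-P_i)f_v-\tfrac1{18}P_if_v^2\Big].$$
*Then $\xi_{i,n}\ge0$ and $\mathbf E\xi_{i,n}^2\le C\ell_i^2$.*

*Proof:* Taking $v=V^*$ shows that $\xi_{i,n}\ge0$. Note also that $|f_v|\le1$.

Fix an ordering of $\mathcal N(i)$, and let $J(S)$ be the first element of $S$. If $v$ is nonincreasing in this ordering, then $f_v$ lies in the span $H$ of $X^*$ and the indicators of $\{J(S)=j\}$, $j\ne i$. This space has dimension at most $\Delta_i$.

Apply Fact 2 to $\{f\in H:|f|\le1,\ P_if^2\le\sigma^2\}$. Expansion in an orthonormal basis of $H\subset L^2(P_i)$ and the Cauchy–Schwarz inequality give $\mathbf EZ\le\sigma\sqrt{\Delta_i/n}$. Choose $\sigma^2=C(\Delta_i+x)/n$ with $C$ large. Then $Z\le\sigma^2/18$ with probability at least $1-e^{-x}$.

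On this event, consider $f\in H$ with $|f|\le1$ and $P_if^2>\sigma^2$. Scaling $f$ down to $L^2$ norm $\sigma$ shows that $(\hat P_{i,n}-P_i)f\le P_if^2/18$. Hence every $f\in H$ with $|f|\le1$ satisfies
$$(\hat P_{i,n}-P_i)f\le(\sigma^2+P_if^2)/18 .$$
A union bound over orderings gives $\Pr(\xi_{i,n}>C(\Delta_i+x))\le\Delta_i!\,e^{-x}$, which implies the claim. ∎

*One step.* Define the error of a terminated packet to be $0$, and let $\psi(D)=2D+D^2/2$. On $[-1,1]$ we have $1\le\psi'\le3$ and $\psi(D)\ge2D$.

Consider a class-$k$ transmission by a node $i$ that has transmitted $n$ times before. After Stage 1, let $v_i=\Lambda_i^k$ and $v_j=\Lambda^k(i,j)$ for $j\ne i$. Let $\delta_t$ be the change of the packet's error in the rest of the step, and put
$$\zeta_t=\max_{j\in S}v_j-\Lambda_a^k\in[0,1],\qquad\chi_t=c_i-P_iX_v .$$
Substitution gives $f_v(S)=\zeta_t-\gamma_t+\delta_t$ and $P_if_v=\kappa_i-\chi_t$. Consequently,
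$$\mathbf E_t\delta_t=\mathbf E_tG_t-\chi_t-\mathbf E_t\zeta_t,\qquad P_if_v^2\le3\,\mathbf E_t[\zeta_t+G_t+\delta_t^2].\tag{7}$$

Let $\eta_{i,n}=|(\hat P_{i,n}-P_i)X^*|$, and define
$$b_t=\begin{cases}c_i,&nc_i<\ell_i,\\ c_i\beta_k(nc_i)+\eta_{i,n}+\xi_{i,n}/n,&nc_i\ge\ell_i.\end{cases}$$
Then
$$\chi_t^+\le b_t+P_if_v^2/18.\tag{8}$$
In the first case this follows from $X_v\ge0$. In the second case, $v_i>0$ and Stage 1 imply that $z=v_i$ satisfies (1). Thus $\hat P_{i,n}X_v\ge c_i(1-\beta_k(nc_i))$, and (8) follows from the definition of $\xi_{i,n}$.

The increase of $\psi$ equals $\psi'(D)\delta_t+\delta_t^2/2$. By (7) and (8),
$$\begin{aligned}\mathbf E_t[\text{increase of }\psi]&\ge\mathbf E_tG_t-3\chi_t^+-3\mathbf E_t\zeta_t+\tfrac12\mathbf E_t\delta_t^2\\&\ge\tfrac12\mathbf E_tG_t-3b_t-\tfrac72\mathbf E_t\zeta_t .\end{aligned}\tag{9}$$
A drop moves the error from $-V^*(i)$ to $0$. The final bound in (9) therefore also holds for drops, with $b_t=\zeta_t=0$.

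*Outdated scores and waiting.* The quantity $\zeta_t$ is at most the total decrease of the entries $\Lambda^k(i,j)$ in Stage 3. Each entry decreases by at most $1$ overall. Hence
$$\sum_{t\in\mathcal T}\zeta_t\le\ell(K+1).$$
Apart from the changes covered by (9), a packet's error changes only when its holder lowers its score in Stage 1. Each score falls by at most $1$ overall, and each fall affects at most $Q$ marked packets. The resulting total decrease of $\psi$ is at most $3dQ(K+1)$.

*The sum of the $b_t$.* We show that, for every $\tau$,
$$\mathbf E\sum_{t\in\mathcal T,\,t\le\tau}\big(b_t-3\theta c(t)\big)\le C\,\mathbf E\Big[\frac d\theta\ln(e+2^K\theta^2)+\ell\ln\frac e\theta\Big].\tag{10}$$
Each pair $(i,n)$ occurs in at most one transmission. Fix $i$ and write $c=c_i$. The indices with $nc<\ell_i$ contribute at most $\ell_i+1$. For $nc\ge\ell_i\ge1$, subtract $\theta c$ from each of the three parts of $b_t$, and sum the positive parts over all such $n$.

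- *Discount.* Replace $\beta_k$ by $\beta_K$. The indices with $\lfloor\log_2nc\rfloor=r$ have total cost at most $2^{r+1}$. Let $r^*$ be the largest $r\ge0$ with $6(K-r)2^{-r}>\theta^2$. If there is none, the contribution is zero. Otherwise put $y=K-r^*\ge1$. The contribution is at most
$$2\sum_{r\le r^*}\sqrt{6(K-r)2^r}\le C\sqrt{y2^{r^*}}\le Cy/\theta .$$
Maximality of $r^*$ gives $3(y-1)2^y\le2^K\theta^2$, so $y\le C\ln(e+2^K\theta^2)$. This bound holds pathwise, so $K$ may be random.

- *The term $\eta$.* Since $0\le X^*\le1$ and $P_iX^*\le c$, we have $\mathbf E\eta_{i,n}\le\sqrt{c/n}$ and $\mathbf E\eta_{i,n}^4\le(nc+3n^2c^2)/n^4\le4c^2/n^2$. Thus
$$\mathbf E(\eta_{i,n}-\theta c)^+\le\min\Big\{\sqrt{c/n},\ \frac4{n^2\theta^3c}\Big\}.$$
Splitting at $n=1/(c\theta^2)$ bounds the sum by $C/\theta$.

- *The term $\xi$.* By Lemma 4,
$$\mathbf E(\xi_{i,n}/n-\theta c)^+\le C\min\Big\{\frac{\ell_i}n,\ \frac{\ell_i^2}{n^2\theta c}\Big\}.$$
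Splitting at $n=\ell_i/(\theta c)$ bounds the sum over $n\ge\ell_i/c$ by $C\ell_i\ln(e/\theta)$.

Summing over $i$ proves (10).

*Conclusion.* Sum (9) over $t\in\mathcal T$ with $t\le\tau$. Use the bounds on outdated scores and waiting, then (10), and then (4). Since $9\theta\le1/4$,
$$\mathbf E\sum_{t\in\mathcal T,\,t\le\tau}G_t\le4\,\mathbf E\sum_m\big[\psi(D^m_\tau)-\psi(D^m)\big]+36\theta\,\mathbf E\mu+C\,\mathbf E\Gamma(\theta).\tag{11}$$
The sum on the right is over the packets marked by the end of step $\tau$, and $D^m_\tau$ is the error at that time.

Since $Q\le M$ and $K\le k(M)$, the right side is bounded uniformly in $\tau$. Apply (11) and (4) with all packets marked at the start. This shows that the first $M$ packets have finite expected cost. Hence they terminate almost surely, and $Re(M)<\infty$.

For an arbitrary marking rule, it follows that $\psi(D^m_\tau)\to0$. Let $\tau\to\infty$ in (11), using bounded convergence, and apply $\psi(D^m)\ge2D^m$. ∎

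### D. Proof of Corollary 1

By (3), $y_m-V^*(o)=Z^{(m)}-G^{(m)}$, where the superscript denotes summation over the steps of packet $m$. The $Z^{(m)}$ are orthogonal, because they sum martingale differences over disjoint predictable sets. By (4), $\sum_{m\le M}\mathbf E(Z^{(m)})^2\le M+Re(M)$.

The Rademacher–Menshov inequality and Theorem 1(b) give
$$\mathbf E\max_{M\le2^j}\Big|\sum_{m\le M}(y_m-V^*(o))\Big|=O\big((j+1)2^{j/2}\big).$$
After division by $2^j$, these bounds are summable. Hence $M^{-1}\sum_{m\le M}(y_m-V^*(o))$ tends to $0$ almost surely and is dominated by an integrable variable. Taking differences of partial sums shows the same for $M^{-1}\max_{m\le M}|y_m-V^*(o)|$.

The terminated packets form an initial segment with at most $W$ packets removed. Almost sure convergence follows, and dominated convergence gives convergence in $L^1$. ∎

### E. Proof of Theorem 2

**Fact 3** (see [17, Chapters 14 and 15]). Consider sequential traffic and a policy with finite expected cost under models $P$ and $P'$. Let $n_i$ count the transmissions of $i$ for the first $M$ packets. The divergence between the two laws of their history is
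$$\mathrm{KL}=\sum_i\mathbf E[n_i]\,\mathrm{KL}\big(P(\cdot|i)\,\|\,P'(\cdot|i)\big).$$
The total variation distance is at most $\sqrt{\mathrm{KL}/2}$. Every event $F$ satisfies $\Pr(F)+\Pr'(F^c)\ge\frac12e^{-\mathrm{KL}}$.

Let $h$ be the largest integer with $2^{h+1}-1\le d$, and let $A=2^h$. Then $A\ge2$ and $A>d/4$. Form a binary tree of depth $h$ rooted at $o$, and leave the unused nodes isolated. A transmission by an internal node always reaches both children. Leaf $j$ reaches $d$ with probability $2c(1+\epsilon_j)$, where $0\le\epsilon_j\le1/2$. Then
$$V^*(j)=\frac12+\frac{\epsilon_j}{2(1+\epsilon_j)},$$
and all tree nodes have value at least $1/4$.

Let $H_j$ count the deliveries through leaf $j$. For Bernoulli laws, $\mathrm{KL}(p\|p')\le(p-p')^2/(p'(1-p'))$. When $\epsilon_j=0$, we have $\mathbf EH_j=2c\,\mathbf En_j$. Changing $\epsilon_j$ from $0$ to $\epsilon'\le1/2$ therefore gives
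$$\mathrm{KL}\le4\epsilon'^2\,\mathbf EH_j.\tag{12}$$

In model $0$, all $\epsilon_l$ vanish. In model $j$, only $\epsilon_j=\epsilon$ is nonzero. Put $g_0=\epsilon/(2+2\epsilon)\ge\epsilon/3$. In model $j$, a packet that is not delivered through $j$ either leaves the path to $j$ or is dropped on it. It thus loses at least $g_0$, and
$$Re_j(M)\ge g_0(M-\mathbf E_jH_j).\tag{13}$$

(a) We may assume that the expected cost is finite in all these models, since otherwise some regret is infinite. Take $\epsilon=\sqrt{A/(32M)}$. By Fact 3, (12), and $\sum_jH_j\le M$,
$$\frac1A\sum_j\mathbf E_jH_j\le\frac MA+M\epsilon\sqrt{\frac{2M}A}\le\frac{3M}4 .$$
By (13), some model has regret at least $\epsilon M/12\ge\sqrt{dM}/136$.

(b) Choose $\epsilon$ so that $g_0=g$. Then $\epsilon\le5g/2\le1/4$. Model $1$ has gap $g$, because its other positive losses are at least $c$.

For $j\ne1$, compare model $1$ with the model in which also $\epsilon_j=2\epsilon$. In that model, $j$ is the unique best leaf. By consistency and Markov's inequality, the event $\{H_j>M/2\}$ has probability at most $M^{-1+o(1)}$ in the first model and at least $1-M^{-1+o(1)}$ in the second. Fact 3 and (12) give
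$$100g^2\,\mathbf E_1H_j\ge(1-o(1))\ln M .$$
Sum over the $A-1>d/8$ leaves $j\ne1$ and apply (13). ∎

### F. Proof of Theorem 3

Constants in this proof may depend on the network and on $W$. We use a coupling in which each packet carries its own independent reception samples for every node. This does not change the law of the routing process. The routes that $\pi^*$ would take on these samples are i.i.d. across packets. By genericity, a packet is faulty exactly when it deviates from $\pi^*$.

(a) Let $F_k$ be the event that some class-$k$ packet is faulty. We show that $\Pr(F_k)=O(k2^{-k})$. Then $\mathbf EK\le\sum_kk\Pr(F_k)$ is bounded uniformly in $M$, and (2) proves the claim.

Let $\mathcal P$ consist of the pairs $(i,S)$ with $i$ active and $P(S|i)>0$. For each such pair, the maximizer of $V^*$ over $S$ is active or equals $d$. Since the network is generic and has no contender, there is $\omega\in(0,g/2)$ such that
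$$1-c_j<\max_{l\in S}V^*(l)-\omega\tag{14}$$
for all $(i,S)\in\mathcal P$ and all inactive $j\in S\setminus\{d\}$.

Suppose that $|\Lambda_i^k-V^*(i)|\le\omega$ for all active $i$ from the first class-$k$ admission onward. Then active nodes never drop a class-$k$ packet, since their values are at least $g$. By (14) and $\Lambda_j^k\le1-c_j$, they never select an inactive relay. Each of their relay decisions loses at most $2\omega<g$, and hence loses nothing. So $F_k$ does not occur.

By Lemma 2, the required lower bounds on the scores fail with probability $O(4^{-k})$. Since scores never increase, it suffices to establish the upper bounds before class $k$ begins.

For a vector $w$ on the active nodes, set $w_d=1$ and $w_j=1-c_j$ for inactive $j\in\Theta^-$, and define
$$(Uw)_i=\Big(P_i\max_{j\in S}w_j-c_i\Big)^+ .$$
The map $U$ is monotone and satisfies $U(w+x\mathbf 1)\le Uw+x\mathbf 1$ for $x\ge0$. By (14), the restriction of $V^*$ is a fixed point. Hence $U^r\mathbf 1$ decreases to a fixed point $w\ge V^*$. Again by (14), inactive nodes attain no maximum under $w$. Both vectors therefore solve the equation of Fact 1 for the network with the inactive nodes deleted, so they coincide. Choose $r\ge1$ with $U^r\mathbf 1\le V^*+(\omega/2)\mathbf 1$, and put $\epsilon=\omega/(4r)$.

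For large $k$, select $2r+1$ consecutive batches in class $k-1$, each of $B=\lfloor d_02^{k-2}/(2r+1)\rfloor$ packets. The *window* of a batch runs from its first admission until the admission of the first packet after the batch. We use three facts.

- For some $p>0$, a route of $\pi^*$ contains any given pair of $\mathcal P$ with probability at least $2p$.
- All but at most $W$ packets of a batch terminate within its window.
- The expected number of faulty packets in class $k-1$ is $O(k)$, by Theorem 1(b).

By Hoeffding's and Markov's inequalities, with probability $1-O(k2^{-k})$, every batch produces every pair of $\mathcal P$ at least $pB$ times within its window. Moreover, except with probability $e^{-\Omega(B)}$, the empirical law $\hat P_{i,n}$ is within $\epsilon$ of $P_i$ in $\ell^1$ distance for all active $i$ and all $n\ge pB$. For these $n$ and large $k$, we also have $\beta_k(nc_i)\le\sqrt{12k/(nc_i)}\le\epsilon$.

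Work on these events. After the first window, (1) shows that each computation of a class-$k$ score at an active node gives
$$\Lambda_i^k\le\Big(P_i\max_{j\in S}v_j-c_i\Big)^++2\epsilon,$$
where $v$ is the node's own and stored class-$k$ scores.

Suppose that the active class-$k$ scores are at most $w$ when some later window begins. Acknowledgments of class-$(k-1)$ packets carry these scores, so by the end of that window all their stored copies at active nodes are at most $w$. The same holds for the copies of inactive scores. In the following window every active node recomputes its class-$k$ score, after which the scores are at most $Uw+2\epsilon\mathbf 1$.

Starting from $w=\mathbf 1$ and using windows $2,\dots,2r+1$, we obtain scores at most
$$U^r\mathbf 1+2r\epsilon\mathbf 1\le V^*+\omega\mathbf 1 .$$
This proves (a).

(b) Let $j$ be a contender, with witnessing pair $(i,S)$. Define $P'$ by changing only the law at $j$. With probability $\alpha$ its reception set is drawn from $P(\cdot|j)$, and otherwise it is $\{j,d\}$. Choose $\alpha\in(0,1)$ so small that
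$$1-\frac{c_j}{1-\alpha}>\max_{l\in S}V^*(l).$$
The policy $\pi^*$ never uses $j$, so it behaves identically under $P$ and $P'$. Under $P'$ it is strictly improved by handing the packet to $j$ at $(i,S)$ and retransmitting until delivery. By Lemma 1, a route of $\pi^*$ therefore has a positive $P'$-loss with some probability $p>0$.

Fix a consistent policy. Among the first $M$ packets, let $\mu$ count those that deviate from $\pi^*$, and let $\mu'$ count those with a positive $P'$-loss. Under $P'$, the coupling shows that $\mu+\mu'$ is at least a binomial $(M,p)$ variable. Consistency gives $\mathbf E\mu\le M^{o(1)}$ and $\mathbf E'\mu'\le M^{o(1)}$. Thus $\{\mu\ge pM/2\}$ has probability at most $M^{-1+o(1)}$ under $P$ and at least $1-M^{-1+o(1)}$ under $P'$.

Each transmission by $j$ contributes divergence at most $\ln(1/\alpha)$. By Fact 3,
$$\mathbf En_j\ge(1-o(1))\frac{\ln M}{\ln(1/\alpha)} .$$
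Node $j$ transmits only packets that have already deviated. Marking each packet at its first deviation and applying (4) gives
$$c_j\,\mathbf En_j\le\mathbf E\mu+Re(M)\le(1+1/g)\,Re(M).$$
This proves (b). ∎
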